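\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bfseries Robust principal component analysis under symmetric innovation: Gaussian rates from $2+\epsilon$ moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Bao and Zhang [arXiv:2010.06851] observed that truncation does not bias the principal eigenspace of a distribution with symmetric innovation, and used this for distributed PCA with four moments. Their evidence on outliers is numerical. This paper determines what symmetric innovation gives when a fraction $\eta$ of the $N$ samples is adversarial and only $p>2$ moments exist. Without the symmetry, the Frobenius error for the top $K$ eigenspace in $\R^d$ is at least of order $\sqrt K\eta^{1-2/p}$. With it, we attain the Gaussian minimax rate $\eta+\sqrt{(Kd+\log(1/\delta))/N}$, up to a factor $\sqrt{\log 2K}$ in the second term when $p<4$. For every fixed $K$ and even $q\ge4$, we also give a polynomial-time algorithm with error $O(\eta^{1-1/q})$ from about $d^q/\eta^2$ samples. It learns a truncation under which the data have $q$ certifiably bounded moments. A statistical query lower bound shows that the exponent $q$ is correct up to a factor of two. As an application, one-round distributed PCA tolerates Byzantine servers at a nearly optimal cost in accuracy.
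\end{abstract}

\section{Introduction}
Principal component analysis (PCA) is usually made robust by first estimating the covariance matrix robustly. Minsker (2018)\cite{Minsker} and Ke et al.\ (2019)\cite{Ke} did this for heavy tails by shrinking the norm of each observation. Under $p\ge4$ moments and a fraction $\eta$ of adversarial outliers, Oliveira and Rico (2024)\cite{OR} and Abdalla and Zhivotovskiy (2026)\cite{AZ} found the optimal rate in spectral norm. Its contamination term $\eta^{1-2/p}$ is much larger than the Gaussian value $\eta$. Polynomial-time methods for robust PCA, such as those of Jambulapati, Li and Tian (2020)\cite{JLT} and Diakonikolas et al.\ (2023)\cite{DKPP}, likewise have errors governed by the tails. The sum-of-squares method of Kothari, Steinhardt and Steurer (2018)\cite{KSS} and Hopkins and Li (2018)\cite{HL} approaches linear error when many moments are certifiably bounded. By Diakonikolas et al.\ (2024)\cite{DHPT}, this covers all sub-Gaussian laws. For heavy tails, Gaussian-type guarantees are known in the elliptical model: Chen, Gao and Ren (2018)\cite{CGR} obtained the optimal spectral rate by matrix depth, and Novikov (2025)\cite{Nov} obtained error $\eta\log(1/\eta)$ in polynomial time in high dimension. In that model the heavy tail is carried by one scalar, which normalization removes.

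A much larger model arose in distributed PCA. Fan et al.\ (2019)\cite{Fan} introduced \emph{symmetric innovation}, meaning that the principal components have independent symmetric signs, to make local eigenspaces unbiased. The magnitudes of the $d$ components may have any joint law, so the model includes rotated products of symmetric heavy-tailed variables as well as elliptical laws. Li, Bao and Zhang (2020)\cite{LBZ} showed that this unbiasedness survives norm truncation. They derived error bounds under four moments and reported resistance to outliers in simulations. Their observation raises a basic question. If truncation causes no bias, do heavy tails cost anything at all under symmetric innovation?

We answer this question assuming only $p>2$ moments.
\begin{enumerate}
\item The Gaussian minimax rate in Frobenius norm is attainable, up to a factor $\sqrt{\log 2K}$ in the sampling term when $p<4$. The contamination term is $O(\eta)$, free of both the dimension and the rank (Theorem \ref{t1}).
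\item For fixed rank, error $O(\eta^{1-1/q})$ is attainable in polynomial time for every even $q\ge4$, however close $p$ is to $2$ (Theorem \ref{t2}).
\item Statistical query algorithms need the equivalent of $d^{q/2-o(1)}$ samples for that accuracy when $q\ge6$ (Theorem \ref{t3}). Thus heavy tails have a computational cost that is absent in the elliptical model.
\item With the local step of \cite{LBZ} and a new central step, a fraction $\eta$ of Byzantine servers with $n$ samples each costs $O(\eta^{1-1/q}/\sqrt n)$ (Theorem \ref{t4}).
\end{enumerate}
To our knowledge, no estimator, efficient or not, was known to improve on $\eta^{1-2/p}$ in this model.

That symmetry helps in estimating a \emph{location} is classical; see Prasad, Balakrishnan and Ravikumar (2020)\cite{PBR} and Peng, Prasadan and Neykov (2026)\cite{PPN} for recent forms. Novikov, Steurer and Tiegel (2023)\cite{NST} made this efficient for product and elliptical noise by applying a fixed Huber truncation and certifying the moments of the truncated data. We borrow the idea of certifying moments after truncation. In our problem, however, the axes along which one should truncate are unknown, and the unknown parameter is the symmetry itself. We therefore learn the truncation from the corrupted sample. Theorem \ref{t1} uses the minimum distance principle of Yatracos (1985)\cite{Yat} and Donoho and Liu (1988)\cite{DL}; its new ingredient is a linear modulus of continuity. Theorem \ref{t3} uses the moment matching method of Diakonikolas, Kane and Stewart (2017)\cite{DKS}.

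Section \ref{s2} fixes notation and Section \ref{s3} describes the two estimators. The results are stated in Section \ref{s4} and discussed in Section \ref{s5}. Appendix A contains the proofs.

\section{Notation and definitions}\label{s2}
We write $|x|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. A \emph{frame} is a $d\times K$ matrix with orthonormal columns, where $1\le K<d$. The loss is $\rho(U,V)=\|UU^T-VV^T\|_F=\sqrt2\,\|(I-VV^T)U\|_F$. The map $c_h$ clips each coordinate to $[-h,h]$, and $\bar c_h(y)=y-c_h(y)$. Both maps are odd and $1$-Lipschitz.

\begin{definition}[\cite{Fan}]
A random vector $X\in\R^d$ has symmetric innovation if, for some orthonormal axes $v_1,\dots,v_d$, its law is invariant under each reflection $I-2v_jv_j^T$.
\end{definition}
The axes are eigenvectors of $\Sigma=\E XX^T$, and we order the eigenvalues as $\lambda_1\ge\dots\ge\lambda_d$. Put $V_K=(v_1,\dots,v_K)$ and $\Pi=V_KV_K^T$. For $p>2$ and $\Delta\in(0,1]$, let $\cP=\cP(d,K,p,\Delta)$ be the set of laws with symmetric innovation such that
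\[
\sup_{|u|=1}\E|\ip Xu|^p\le1,\qquad \lambda_K-\lambda_{K+1}\ge\Delta .
\]
The constant $1$ only fixes the scale. It gives $\lambda_1\le1$ and, by Minkowski's inequality,
\begin{equation}\label{mink}
(\E|MX|^p)^{1/p}\le\|M\|_F\quad\text{for every matrix }M.
\end{equation}

\begin{definition}
Points $x_1,\dots,x_N$ form an $\eta$-corrupted sample from a law if they arise from an i.i.d.\ sample $X_1,\dots,X_N$ when an adversary inspects it and replaces at most $\eta N$ points.
\end{definition}

\begin{definition}
For forms $f,g$ in $u\in\R^d$, write $f\preceq g$ if $g-f$ is a sum of squares. A linear functional on forms of even degree $j$ is positive if it is nonnegative on squares.
\end{definition}
For matrices, $\preceq$ is the semidefinite order. Given weights $w$, we write $\E_wf=\sum_iw_if_i$, and we set $\cW=\{w:0\le w_i\le1/N,\ \sum_iw_i\ge1-3\eta\}$.

\section{Robust PCA algorithms}\label{s3}
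\subsection{A minimum distance estimator}
Let $h=(16/\Delta)^{2/(p-2)}$ if $p<4$, and $h=\infty$ if $p\ge4$. For $A,U\in\R^{d\times K}$ and $J\in\R^{K\times K}$, define
\begin{equation}\label{TZ}
T(x)=\ip{A^Tx}{c_h(U^Tx)},\qquad Z(x)=|J\bar c_h(U^Tx)|^2 .
\end{equation}
Let $\cC$ consist of all sets $\{T>t,\ Z\le t'\}$ and $\{|\ip ux|>t\}$, with infinite thresholds allowed. Put $\|Q-Q'\|_{\cC}=\sup_{E\in\cC}|Q(E)-Q'(E)|$. Choose a law in $\cP$ whose distance from the empirical law of $x_1,\dots,x_N$ is within $1/N$ of the infimum. The estimator $\widehat V_K$ consists of its top $K$ axes.

\subsection{Adaptive truncation}
Fix an even $q\ge4$ and a level $L>0$. Let $\gamma_0=1$ and let $\gamma_j=(j-1)!!\,L^j$ be the even moments of $N(0,L^2)$. The \emph{adaptive truncation} of points $b_i$ with weights $w_i$ is the solution $(Y_i)$ of
\begin{equation}\label{proj}
\min_Y\ \tfrac12\E_w|b-Y|^2\quad\text{subject to}\quad \E_w\ip Yu^j\preceq\gamma_j|u|^j,\quad j=2,4,\dots,q .
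\end{equation}
Points of weight zero are ignored. Algorithm \ref{alg} applies this truncation orthogonally to the current estimate. Inside the current estimate it applies the odd $1$-Lipschitz map
\[
\psi(a)=a\ \text{ if }|a|\le\tau,\qquad \psi(a)=(2\tau-|a|)_+\,a/|a|\ \text{ if }|a|>\tau .
\]
The tuning constants are
\[
\tau=\sqrt K\Big(\frac{16}{\Delta}\Big)^{1/(p-2)},\quad r_0=\frac{\Delta}{64\sqrt K\tau},\quad C_1=\frac{96\tau^2}{\Delta},\quad C_2=\frac{56\sqrt K\tau C_1}{\Delta}.
\]

\begin{algorithm}[h]
\caption{PCA by adaptive truncation}\label{alg}
\KwIn{$x_1,\dots,x_N$; $K,p,\Delta,\eta,q$; a bound $\lambda\in(0,1]$ with $\lambda\ge\lambda_{K+1}$.}
Choose $w\in\cW$ minimizing the sum of the top $K+1$ eigenvalues of $\E_wxx^T$\;
Let $U$ be the top $K$ eigenvectors of that matrix, and set $r=r_0$\;
\For{$\lceil4\Delta^{-1}\log(1/(\lambda\eta))\rceil$ rounds}{
Set $a_i=U^Tx_i$ and $b_i=(I-UU^T)x_i$\;
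Choose $w\in\cW$ minimizing $\|\E_wbb^T\|_2$\;
Solve \eqref{proj} with $L=C_1(\sqrt\lambda+\sqrt q\,r)$\;
Set $G=(I-UU^T)\E_wY\psi(a)^T$ and $H=\E_wa\psi(a)^T$\;
Replace $U$ by an orthonormal basis of the range of $U+GH^{-1}$\;
Replace $r$ by $(1-\Delta/4)r+C_2\sqrt{q\lambda}\,\eta^{1-1/q}$\;}
\KwOut{$\widetilde V_K=U$.}
\end{algorithm}

The weights solve semidefinite programs. Problem \eqref{proj} is convex and has a semidefinite separation oracle (see the proof of Lemma \ref{l2}). Each round therefore takes time $(Nd^q)^{O(1)}$. As usual, we treat convex programs as solved exactly. Numerical error is harmless here: the weights need only be nearly optimal, the objective in \eqref{proj} is strongly convex in $L^2(w)$, and $G$ is linear in $Y$.

\section{Main results}\label{s4}
\subsection{The statistical error rate}
On $\cP$ the covariance matrix is only H\"older continuous in total variation. The principal eigenspace, in contrast, is Lipschitz, even for the weaker distance $\|\cdot\|_{\cC}$.

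\begin{lemma}\label{l1}
There are $\varepsilon_0,C>0$, depending only on $p$ and $\Delta$, with the following property. If $Q_1,Q_2\in\cP$ have top $K$ axes $U$ and $V$, and $\varepsilon=\|Q_1-Q_2\|_{\cC}\le\varepsilon_0$, then $\rho(U,V)\le C\varepsilon$.
\end{lemma}

\begin{theorem}\label{t1}
Let $\ell_K=1$ if $p\ge4$ and $\ell_K=\log(2K)$ if $2<p<4$. For $\delta\in(0,1)$, put
\[
\varepsilon_N=\eta+\sqrt{\frac{Kd\,\ell_K+\log(1/\delta)}{N}} .
\]
There are $c,C>0$, depending only on $p$ and $\Delta$, such that if $\varepsilon_N\le c$, then for an $\eta$-corrupted sample from any law in $\cP$,
\[
\rho(\widehat V_K,V_K)\le C\varepsilon_N\quad\text{with probability at least }1-\delta .
\]
\end{theorem}

\begin{remark}
For $\Delta\le1/(2p)$, the class $\cP$ contains all the laws $N(0,(I+\Pi)/(2p))$. On these laws the term $\sqrt{Kd/N}$ is necessary when $K\le d/2$ \cite{CMW,VL}. The terms $\eta$ and $\sqrt{\log(1/\delta)/N}$ are necessary by the two-point argument that rotates one axis. So for fixed $p$ and $\Delta$ the rate is minimax optimal, apart from $\ell_K$.
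\end{remark}

\begin{remark}
The symmetry cannot be dropped, or even weakened to $X\stackrel d=-X$. Let $\Pi$ project on the first $K\le d/2$ coordinates and let $g\sim N(0,I_K)$. Mix $N(0,(I+\Pi)/(4p))$, with weight $1-\eta$, and the law of $\eta^{-1/p}(g,\pm g,0)/\sqrt{4p}$, with weight $\eta$. The two mixtures satisfy the moment condition, have gap at least $(1-\eta)/(4p)$, and are within $\eta$ in total variation. Their off-diagonal covariance blocks are $\pm\eta^{1-2/p}I_K/(4p)$, so their eigenspaces are at distance of order $\sqrt K\eta^{1-2/p}$.
\end{remark}

\subsection{Estimation in polynomial time}
Problem \eqref{proj} may move every point a long way. The next lemma shows that it nevertheless increases no variance and transmits small shifts almost unchanged. Only second moments of the input are involved.

\begin{lemma}\label{l2}
Let $w_i\ge0$, $\sum_iw_i\le1$ and $\E_wbb^T\preceq\sigma^2I$, and let $Y$ solve \eqref{proj}. There are positive functionals $\cL_2,\cL_4,\dots,\cL_q$ such that
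\begin{equation}\label{Phi}
\Phi(y)=\sum_j\tfrac1j\cL_j[\ip yu^j]
\end{equation}
is convex and $Y_i=F(b_i)$, where $F=(I+\nabla\Phi)^{-1}$ is $1$-Lipschitz with $F(0)=0$. Moreover:

(i) With $M_j=\cL_j[|u|^{j-2}uu^T]\succeq0$, we have $\E_wYY^T+2\sum_j\gamma_jM_j\preceq\E_wbb^T$.

(ii) If $\Theta\in\R^{d\times K}$, the vectors $a_i\in\R^K$ satisfy $|a_i|\le t$, and $t\|\Theta\|_F\le L/(3\sqrt q)$, then
\[
\E_w|F(b)-F(b-\Theta a)-\Theta a|^2\le2t^2\|\Theta\|_F^2\,\sigma^2/L^2 .
\]
\end{lemma}

\begin{theorem}\label{t2}
There are an absolute constant $C_0$ and constants $\eta_0,C>0$, depending only on $K,p,\Delta$, such that the following holds. Let $0<\eta\le\eta_0$, let $q$ be even with $4\le q\le\log(1/\eta)$, and let
\begin{equation}\label{Nbig}
N\ge C_0\,\eta^{-2}q\,d^q\log\frac{d}{\eta\delta}.
\end{equation}
For an $\eta$-corrupted sample from any law in $\cP$ with $\lambda_{K+1}\le\lambda$, Algorithm \ref{alg} satisfies
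\[
\rho(\widetilde V_K,V_K)\le C\sqrt{q\lambda}\;\eta^{1-1/q}\quad\text{with probability at least }1-\delta .
\]
For fixed $p$, both $C$ and $1/\eta_0$ are polynomially bounded in $K/\Delta$.
\end{theorem}

\begin{remark}
One may always take $\lambda=1$. The choice $q=4$ gives error $\eta^{3/4}$, which without symmetry would require eight moments. Taking $q$ of order $\log(1/\eta)$ gives $\eta\sqrt{\log(1/\eta)}$ in quasi-polynomial time. The proof uses only invariance under the single reflection $I-2\Pi$.
\end{remark}

A \emph{statistical query} of tolerance $t$ to a law $Q$ is a function $f:\R^d\to[-1,1]$. It is answered by an arbitrary number within $t$ of $\E_Qf$, which is the accuracy provided by $t^{-2}$ samples.

\begin{theorem}\label{t3}
For each even $q\ge6$ there are $c,\eta_1>0$ such that the following holds for $0<\eta\le\eta_1$, $\zeta\in(0,1/2)$ and $d\ge d_0(q,\eta,\zeta)$. Consider any algorithm that makes at most $\exp(d^{\zeta/q})$ queries of tolerance $d^{-q/4+\zeta}$. There are a law in $\cP(d,1,4,2/9)$ with top axis $v_1$, a law $Q$ within total variation distance $\eta$ of it, and valid answers to queries to $Q$, such that the output $\hat v$ satisfies
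\[
\rho(\hat v,v_1)\ge c\,\eta^{1-1/(q-1)}\big/\sqrt{\log(1/\eta)}\quad\text{with probability at least }1/2 .
\]
\end{theorem}
For small $\eta$ this exceeds the error in Theorem \ref{t2}. In the query model, therefore, the exponent $q$ in \eqref{Nbig} cannot be lowered below $q/2$.

\subsection{Distributed estimation with Byzantine servers}
Suppose that $m$ servers each hold $n$ independent samples from one law in $\cP(d,K,4,\Delta)$. As in \cite{LBZ}, each server computes the truncated covariance matrix of \cite{Ke},
\[
\widehat\Sigma=\frac1n\sum_{i=1}^n\min(1,\tau_0/|X_i|^2)X_iX_i^T,\qquad\text{here with }\tau_0=32d/\Delta .
\]
Server $\ell$ sends the top $K$ eigenvectors $\widehat V^{(\ell)}$, breaking ties uniformly at random. Up to $\eta m$ servers send arbitrary frames instead. The central server draws independent $g_\ell\sim N(0,I_K/2)$ and runs Algorithm \ref{alg} on the $m$ vectors $\widehat V^{(\ell)}g_\ell$, with $p=4$, gap $1/4$ and $\lambda=13K/(n\Delta^2)$.

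\begin{theorem}\label{t4}
There are an absolute constant $C$ and constants $\eta_K,C_K>0$, depending only on $K$, such that the following holds. Let $n\ge Cd\Delta^{-2}\log(2n)$ and $0<\eta\le\eta_K$. Let $q$ be as in Theorem \ref{t2}, and let \eqref{Nbig} hold with $m$ in place of $N$. Then
\[
\rho(\widetilde V_K,V_K)\le C_K\frac{\sqrt q\,\eta^{1-1/q}}{\Delta\sqrt n}\quad\text{with probability at least }1-\delta .
\]
\end{theorem}

\begin{remark}
Byzantine servers can move the averaged projector of \cite{Fan,LBZ} by order $\eta$, whatever the value of $n$. For a fixed gap, an error of order $\eta/\sqrt n$ is unavoidable even for Gaussian data, because a rotation by that angle changes the law of a local sample by $O(\eta)$ in total variation.
\end{remark}

\section{Discussion}\label{s5}
Under symmetric innovation, a principal eigenspace can be estimated from corrupted heavy-tailed data essentially as accurately as from Gaussian data, although the covariance matrix cannot. Several points remain open. We have not optimized the dependence on $\Delta$, and we do not know whether $\ell_K$ is needed. The estimator of Theorem \ref{t1} is not efficient, while the constants of Theorem \ref{t2} grow with $K$. An efficient estimator with a rank-free contamination term would be of interest. Finally, the sample exponents in Theorems \ref{t2} and \ref{t3} differ by a factor of two.

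\appendix
\section{Appendix}
We use the following standard results.
\begin{itemize}
\item[(F1)] Any $n\ge k$ polynomials of degree at most $D$ in $k$ variables take at most $(8eDn/k)^k$ sign vectors \cite{Warren,GJ}.
\item[(F2)] Over a class of VC dimension $v\ge1$, empirical and true probabilities differ by at most $C\sqrt{(v+\log(1/\delta))/N}$ with probability at least $1-\delta$ \cite{BLM}.
\item[(F3)] If a symmetric matrix $\Sigma$ has $\lambda_K-\lambda_{K+1}\ge\Delta$, then the top $K$ projectors of $\Sigma$ and of a symmetric $\Sigma'$ differ by at most $2\|\Sigma-\Sigma'\|_2/\Delta$ in spectral norm \cite{DK}.
\item[(F4)] For independent centered symmetric $d\times d$ matrices with $\|S_i\|_2\le b$ and $\|\sum\E S_i^2\|_2\le v$, we have $\operatorname{P}(\|\sum S_i\|_2\ge t)\le2d\exp(-t^2/(2v+2bt/3))$ \cite{Tropp}.
\end{itemize}

\subsection{Proof of Lemma \ref{l1}}
\begin{proof}
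Let $\Pi=VV^T$, $S=I-U^T\Pi U$ and $s=\sqrt{\tr S}=\rho(U,V)/\sqrt2$. We may assume $s>0$. Write $\E_1,\E_2$ for expectations under the two laws, and $\lambda_j$ for the eigenvalues under $Q_2$. We construct a bounded function with mean zero under $Q_1$ and mean at least $\Delta s/2$ under $Q_2$.

\emph{Step 1: the angles are small.} For a unit vector $u$, capping $\ip uX^2$ at $M^2$ lowers its mean by at most $M^{2-p}$. The capped means under the two laws differ by at most $M^2\varepsilon$. Optimizing over $M$, the covariance matrices differ by at most $2\varepsilon^{1-2/p}$ in spectral norm. By (F3), $\|S\|_2\le\Delta/8$ if $\varepsilon_0$ is small.

\emph{Step 2: the test function.} In \eqref{TZ}, take the frame $U$, $A=(I-UU^T)\Pi U/s$ and $J=S^{1/2}/s$. Then $\|J\|_F=1$, $\|A\|_F^2=\tr(S-S^2)/s^2\le1$ and $U^TA=0$. For $B\ge1$ to be chosen, put
\[
D=8B/\Delta,\qquad\chi=(1-\sqrt Z/D)_+,\qquad f=\chi\,c_B(T).
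\]
Let $\xi_j$ be the coordinates of $X$ along the axes of $Q_1$. In that basis,
$T=\sum_{j>K\ge k}A_{jk}\xi_jc_h(\xi_k)$.
Under $Q_1$, sign symmetry makes these terms orthogonal, and also makes the variables $\bar c_h(\xi_k)$ orthogonal. Hence
\[
\E_1T^2\le h_*^2,\qquad\E_1Z\le h^{2-p}\le\Delta^2/256,
\]
where $h_*=h$ if $p<4$ and $h_*=1$ if $p\ge4$. Flipping $\xi_1,\dots,\xi_K$ shows that $\E_1f=0$.

We have $\chi=\int_0^1\mathbf 1\{Z\le D^2t^2\}\,dt$ and $c_B(T)=\int_{-B}^B\mathbf 1\{T>t\}\,dt-B$. If $D^2\varepsilon_0\le\Delta^2/256$, the definition of $\varepsilon$ therefore gives
\begin{equation}\label{transfer}
|\E_2f|\le3B\varepsilon,\qquad Q_2(|T|>B)\le h_*^2/B^2+2\varepsilon,\qquad\E_2\min(Z,D^2)\le(\Delta/8)^2 .
\end{equation}

\emph{Step 3: reflection.} Now let $X\sim Q_2$. The vector $X'=(I-2\Pi)X$ has the same law, and a prime will denote evaluation at $X'$. Put $\alpha=U^T\Pi X$ and $\nu=U^T(I-\Pi)X$. Then $\alpha'=-\alpha$, $\nu'=\nu$, and
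\[
U^TX=\alpha+\nu,\qquad sA^TX=S\alpha-(I-S)\nu,\qquad\E_2|\nu|^2\le\lambda_{K+1}s^2 .
\]
Let $\Gamma=\ip{S\alpha}{c_h(\alpha+\nu)}$. Since $c_h$ and $\bar c_h$ are odd and $1$-Lipschitz,
\[
s(T+T')=\Gamma+\Gamma'-\ip{(I-S)\nu}{c_h(\alpha+\nu)-c_h(\alpha-\nu)}\ge\Gamma+\Gamma'-2|\nu|^2,
\]
and $|\chi-\chi'|\le2|\nu|/D$. Similarly, $c_B(T)+c_B(T')=\beta(T+T')$ for some $\beta\in[0,1]$, where we set $\beta=1$ if $T+T'=0$. Note that $\beta=1$ when $|T|,|T'|\le B$. The weight $W=\beta\min(\chi,\chi')\in[0,1]$ satisfies $W'=W$ and
\[
f+f'\ge W(T+T')-B|\chi-\chi'| .
\]
Taking expectations and using $\E_2|\nu|\le s$, we obtain
\begin{equation}\label{flow}
\E_2f\ge s^{-1}\E_2[W\Gamma]-\lambda_{K+1}s-\Delta s/8 .
\end{equation}

\emph{Step 4: the main term.} Expand
\[
\Gamma/s^2=|J\alpha|^2+\ip{J\alpha}{J\nu}-\ip{J\alpha}{J\bar c_h(\alpha+\nu)} .
\]
The second term changes sign under the reflection, so its product with $W$ has mean zero. By \eqref{mink}, $\E_2|J\alpha|^p\le1$. Since $W=0$ when $Z\ge D^2$, the Cauchy--Schwarz inequality and \eqref{transfer} bound the contribution of the third term by $\Delta/8$. For the first term, Step 1 gives
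\[
\E_2|J\alpha|^2\ge\lambda_K\tr(J^2(I-S))\ge\lambda_K-\Delta/8 .
\]
Also $1-W\le(1-\beta)+(1-\chi)+(1-\chi')$, so H\"older's inequality and \eqref{transfer} give
\[
\E_2(1-W)|J\alpha|^2\le(\E_2(1-W))^{1-2/p}\le(2h_*^2/B^2+4\varepsilon+1/D)^{1-2/p}.
\]
Choose $B$ large and then $\varepsilon_0$ small, both depending only on $p$ and $\Delta$, so that this is at most $\Delta/8$. Then $\E_2[W\Gamma]\ge(\lambda_K-3\Delta/8)s^2$, and \eqref{flow} yields $\E_2f\ge\Delta s/2$. By \eqref{transfer}, $s\le6B\varepsilon/\Delta$.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}
\begin{proof}
The sets in $\cC$ have $k=O(Kd)$ parameters. If $h=\infty$, they are defined by boundedly many polynomial inequalities of bounded degree in the parameters, so (F1) gives VC dimension $O(k)$.

If $h<\infty$, fix $n\ge k$ points $z_i$. The $2nK$ affine functions $(U^Tz_i)_j\pm h$ take at most $(CnK/k)^k$ sign vectors. For each such vector, $T(z_i)$ and $Z(z_i)$ are polynomials of degree at most $4$ in the parameters. Thus $\cC$ picks out at most $(C'Kn^2/k^2)^k$ subsets, and its VC dimension is $O(k\log2K)$.

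By (F2), with probability at least $1-\delta$ the empirical law of the corrupted sample is within $C\varepsilon_N$ of the true law in $\|\cdot\|_{\cC}$. The selected law is then within $2C\varepsilon_N+1/N$ of the true law, and Lemma \ref{l1} applies.
\end{proof}

\subsection{Proof of Lemma \ref{l2}}
\begin{proof}
Let $\mathcal K_j$ be the set of positive functionals of degree $j$ with $\cL[|u|^j]=1$. It is convex and compact, because positivity bounds the value of $\cL$ on every monomial by $\cL[|u|^j]$. The cone of sums of squares is closed, so the $j$-th constraint in \eqref{proj} is equivalent to
\[
\max_{\cL\in\mathcal K_j}\E_w\cL[\ip Yu^j]\le\gamma_j .
\]
This maximum is a semidefinite program. The function $y\mapsto\cL[\ip yu^j]$ is convex, since its second derivative in direction $z$ is $j(j-1)\cL[\ip yu^{j-2}\ip zu^2]\ge0$. Hence \eqref{proj} is convex, and $Y=0$ is strictly feasible.

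The Karush--Kuhn--Tucker conditions and the formula for the subdifferential of a maximum now give positive functionals $\cL_j$ with
\[
b_i=Y_i+\nabla\Phi(Y_i),\qquad\cL_j[g_j]=0,\qquad\text{where }g_j=\gamma_j|u|^j-\E_w\ip Yu^j .
\]
Thus $Y_i=F(b_i)$. As the proximal map of the even convex function $\Phi$, the map $F$ is $1$-Lipschitz and fixes $0$.

(i) Write $g_j=\sum_ks_k^2$. Then $\cL_j[s_k^2]=0$ for each $k$. By the Cauchy--Schwarz inequality, $\cL_j[s_kf]=0$ for every form $f$ of degree $j/2$, and in particular for $f=u_a\partial_bs_k$. Therefore $\cL_j[u(\nabla g_j)^T]=0$, that is,
\[
\gamma_jM_j=\E_w\,\cL_j[\ip Yu^{j-1}u]\,Y^T .
\]
Summing over $j$ gives $\E_w\nabla\Phi(Y)Y^T=\sum_j\gamma_jM_j$. Now expand $\E_wbb^T$ using $b=Y+\nabla\Phi(Y)$, and drop the positive semidefinite term $\E_w\nabla\Phi(Y)\nabla\Phi(Y)^T$.

(ii) Fix a point and let $z_0=-\Theta a$. The vector $z_*=F(b+z_0)-Y$ minimizes $\frac12|z_0-z|^2+\mathcal D(z)$, where
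\[
\mathcal D(z)=\Phi(Y+z)-\Phi(Y)-\ip{\nabla\Phi(Y)}z\ge0 .
\]
Comparison with $z=z_0$ gives $|z_0-z_*|^2\le2\mathcal D(z_0)$. The left side is the quantity to be bounded.

Put $k=j-2$. For real $x,y$, Taylor's formula and convexity give
\[
\tfrac2j\big[(x+y)^j-x^j-jx^{j-1}y\big]\le(j-1)y^2(|x|+|y|)^k\le(j-1)y^2(ex^k+j^ky^k).
\]
A nonnegative binary form is a sum of squares. So the outer inequality holds in the order $\preceq$ for $x=\ip Yu$ and $y=\ip{z_0}u$. Further,
\[
y^2\preceq t^2|\Theta^Tu|^2\preceq\frac{L^2}{9q}|u|^2,\qquad j^ky^k\preceq\gamma_k|u|^k,\qquad\E_wx^k\preceq\gamma_k|u|^k .
\]
The second relation is trivial for $k=0$. For $k\ge2$ it follows from $(j^2/9q)^{k/2}\le(k/e)^{k/2}\le(k-1)!!$. Multiplication by a sum of squares preserves $\preceq$, and $(j-1)\gamma_{j-2}=\gamma_j/L^2$. Hence, by (i),
\[
2\E_w\mathcal D(z_0)\le\frac{(e+1)t^2}{L^2}\sum_j\gamma_j\tr(\Theta^TM_j\Theta)\le\frac{2t^2\sigma^2\|\Theta\|_F^2}{L^2}.\qedhere
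\]
\end{proof}

\subsection{Proof of Theorem \ref{t2}}
\begin{proof}
Let $\kappa=(\sqrt K\eta^{1/4})^{p-2}+5\sqrt\eta$. Both $\kappa$ and $q\eta^{1-1/q}\le\eta^{3/4}\log(1/\eta)$ tend to zero with $\eta$. Each requirement on $\eta_0$ below bounds one of them by a constant times a power of $\Delta/K$.

\emph{Step 1: three events.} We claim that, with probability at least $1-\delta$, the following all hold.

(E1) Some $w^\circ\in\cW$ satisfies $\E_{w^\circ}xx^T\preceq(1+\kappa)\Sigma$.

(E2) For all $w\in\cW$, all frames $U$ and all $t>0$, with $a=U^Tx$,
\[
\E_waa^T\mathbf 1\{|a|\le t\}\succeq U^T\Sigma U-\big((\sqrt K/t)^{p-2}+5\eta t^2\big)I .
\]

(E3) We have $|N^{-1}\sum_ig(X_i)|\le6\eta$ for every function
\[
g(x)=c_1\bigg(\frac{\ip v{\bar F(Mx/\sqrt\lambda)}}{2\sqrt q\,\eta^{-1/q}}\bigg)\frac{\ip z{\psi(W^Tx)}}{\tau}.
\]
Here $v,z$ are unit vectors, $\|M\|_2,\|W\|_2\le2$, $M\Pi=0$ and $\Pi W=W$. The map $\bar F=(I+\nabla\bar\Phi)^{-1}$ comes from any $\bar\Phi$ of the form \eqref{Phi} with positive functionals satisfying $\bar\cL_j[|u|^j]\le d$.

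For (E1), give weight $1/N$ to the uncorrupted points with $X_i^T\Sigma^+X_i\le d/\eta$, where $\Sigma^+$ is the pseudoinverse. By the inequalities of Markov and Hoeffding, at most $2\eta N$ points violate this bound. Now apply (F4) to the whitened points, with $b=v=d/(\eta N)$ and $t=\sqrt\eta$.

For (E2), fix a unit vector $z$. By H\"older's inequality and \eqref{mink}, the indicator lowers $\E\ip za^2$ by at most $(\sqrt K/t)^{p-2}$. The functions $\ip za^2\mathbf 1\{|a|\le t\}$ take values in $[0,t^2]$, and their level sets have VC dimension $O(Kd)$ by (F1). So sampling costs at most $\eta t^2$ by (F2), corruption costs $\eta t^2$, and the weights cost $3\eta t^2$.

For (E3), each $g$ is bounded by $1$ and changes sign under $I-2\Pi$, so it has mean zero. The set
\[
\Omega=\{|\Pi x|^2\le2d/\eta,\ |(I-\Pi)x|^2\le2d\lambda/\eta\}
\]
has probability at least $1-\eta$. The function $g$ has $O(d^q)$ parameters, each at most $d$ in absolute value: the entries of $v,z,M,W$ and the values of the $\bar\cL_j$ on monomials. For two proximal maps, $|\bar F_1(y)|\le|y|$ and
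\[
|\bar F_1(y)-\bar F_2(y)|\le|(\nabla\bar\Phi_1-\nabla\bar\Phi_2)(\bar F_1(y))| .
\]
Hence, for $x\in\Omega$, $g(x)$ is $(d/\eta)^{O(q)}$-Lipschitz in its parameters. The class therefore contains an $\eta$-net in the supremum norm on $\Omega$ whose size has logarithm $O(qd^q\log(d/\eta))$. By Hoeffding's inequality and \eqref{Nbig}, all averages over the net are at most $\eta$ in absolute value, and at most $2\eta N$ points lie outside $\Omega$. This gives the bound $\eta+\eta+4\eta$.

The rest of the proof is deterministic.

\emph{Step 2: initialization.} Let $S=\E_wxx^T$ for the initial weights. By (E2) with $t=\eta^{-1/4}$, we have $S\succeq\Sigma-\kappa I$, so $\lambda_j(S)\ge\lambda_j-\kappa$ for all $j$. By (E1), $\sum_{j\le K+1}\lambda_j(S)\le\sum_{j\le K+1}\lambda_j+(K+1)\kappa$. Together these give
\[
\lambda_K(S)-\lambda_{K+1}(S)\ge\Delta-(2K+2)\kappa,\qquad\tr\big(S(UU^T-\Pi)\big)\le(2K+2)\kappa .
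\]
Expanding in the eigenbasis of $S$ shows that the trace is at least $(\lambda_K(S)-\lambda_{K+1}(S))\|(I-\Pi)U\|_F^2$, as in \cite{VL}. So, for small $\eta_0$, the following invariant holds initially:
\begin{equation}\label{inv}
\operatorname{range}(V_K)=\operatorname{range}(U+\Theta),\qquad U^T\Theta=0,\qquad\theta:=\|\Theta\|_F\le r\le r_0 .
\end{equation}
The singular values of $\Theta$ are the tangents of the principal angles. We show that each round preserves \eqref{inv}.

\emph{Step 3: one round.} Since $\Sigma\preceq\lambda_{K+1}I+\Pi$, event (E1) gives $\sigma^2:=\|\E_wbb^T\|_2\le(1+\kappa)(\lambda_{K+1}+r^2)$. Using also (E2) with $t=\tau$, we obtain for small $\eta_0$
\begin{equation}\label{basic}
\sigma^2\le\lambda_{K+1}+\Delta/8\le1,\qquad\sigma\le2L/C_1,\qquad H\succeq(\lambda_K-\Delta/8)I .
\end{equation}
Introduce the oblique coordinates
\[
a^*=a+\Theta^Tb=(U+\Theta)^Tx,\qquad b^*=b-\Theta a=(I-(U+\Theta)U^T)x .
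\]
The first depends only on $\Pi x$, and the second only on $(I-\Pi)x$. Also $\E_w|a^*-a|^2\le\sigma^2\theta^2$. With $F$ from Lemma \ref{l2}, write $\E_wY\psi(a)^T-\Theta H=I_1+I_2+I_3+I_4$, where
\begin{align*}
I_1&=\E_wY(\psi(a)-\psi(a^*))^T,& I_2&=\E_w[F(b)-F(b-\Theta a^*)-\Theta a^*]\psi(a^*)^T,\\
I_3&=\Theta\,\E_w[a^*\psi(a^*)^T-a\psi(a)^T],& I_4&=\E_wF(b-\Theta a^*)\psi(a^*)^T .
\end{align*}

By Lemma \ref{l2}(i), $\E_wYY^T\preceq\sigma^2I$. The Cauchy--Schwarz inequality then gives $\|I_1\|_F\le\sigma^2\theta$.

We have $|\psi|\le\tau$, and only points with $|a^*|\le2\tau$ contribute to $I_2$. Apply Lemma \ref{l2}(ii) to the vectors $a^*\mathbf 1\{|a^*|\le2\tau\}$. This is allowed because $L\ge6\tau\sqrt q\,r$. It gives $\|I_2\|_F\le2\sqrt2\,\tau^2\theta\sigma/L\le\Delta\theta/16$.

The map $a\mapsto a\psi(a)^T$ is $3\tau$-Lipschitz in Frobenius norm, so $\|I_3\|_F\le3\tau\theta^2$.

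For $I_4$, fix unit vectors $v,z$, and put $B=2\sqrt qL\eta^{-1/q}$ and $T=\ip v{F(b-\Theta a^*)}$. Where $\psi(a^*)\ne0$, we have $|T-\ip vY|\le2\tau\theta\le B/2$. At those points,
\[
|T-c_B(T)|\le(|\ip vY|-B/2)_+\le\ip vY^q/(B/2)^{q-1}.
\]
The weighted sum of the right side is at most $\gamma_q/(B/2)^{q-1}\le\eta B/2$. Next,
\[
\E_w|T-\ip v{F(b^*)}|\le\E_w|\Theta\Theta^Tb|\le\theta^2 .
\]
Therefore $|v^TI_4z|\le\tau(\eta B/2+\theta^2)+B\tau|\E_wg|$, where
\[
g=c_B(\ip v{F(b^*)})\ip z{\psi(a^*)}/(B\tau).
\]
This $g$ belongs to the class in (E3). Indeed, take $W=U+\Theta$, $M=(\sqrt\lambda/L)(I-WU^T)$ and $\bar\Phi(y)=\Phi(Ly)/L^2$. The trace of Lemma \ref{l2}(i) gives $\bar\cL_j[|u|^j]=L^{j-2}\tr M_j\le d$. Passing from the clean average to $\E_w$ costs at most $2\eta+3\eta$, so $|\E_wg|\le11\eta$. Since $I_4$ has $K$ columns,
\[
\|I_4\|_F\le\sqrt K\tau(12\eta B+\theta^2).
\]

\emph{Step 4: contraction.} The terms quadratic in $\theta$ total at most $4\sqrt K\tau r_0\theta=\Delta\theta/16$. Since $(I-UU^T)\Theta=\Theta$, Step 3 gives
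\[
\|G-\Theta H\|_F\le(\lambda_{K+1}+\Delta/4)\theta+12\sqrt K\tau\eta B .
\]
Put $\widehat\Theta=GH^{-1}$. By \eqref{basic} and $\Delta\le\lambda_K\le1$,
\[
\|\widehat\Theta-\Theta\|_F\le\Big(1-\frac{5\Delta}8\Big)r+\frac{C_2}2(\sqrt{q\lambda}+qr)\eta^{1-1/q}\le\Big(1-\frac\Delta2\Big)r+\frac{C_2}2\sqrt{q\lambda}\,\eta^{1-1/q}
\]
for small $\eta_0$. We also take $\eta_0$ so small that $C_2\sqrt q\,\eta^{1-1/q}\le\Delta r_0/4$. Then both the last bound and the updated $r$ are at most $r_0$.

The new frame is $U_+=(U+\widehat\Theta)(I+\widehat\Theta^T\widehat\Theta)^{-1/2}$, up to rotation. As $(I-\Pi)(U+\Theta)=0$, we get $\|(I-\Pi)U_+\|_F\le\|\widehat\Theta-\Theta\|_F$. Passing from sines to tangents costs a factor $(1-r_0^2)^{-1/2}\le1+\Delta/4$. Hence \eqref{inv} holds for the updated $U$ and $r$.

After the last round, $r\le\lambda\eta+4C_2\Delta^{-1}\sqrt{q\lambda}\,\eta^{1-1/q}$, and $\rho(U,V_K)\le\sqrt2\,r$.
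\end{proof}

\subsection{Proof of Theorem \ref{t3}}
\begin{proof}
Implicit constants depend only on $q$. It suffices to obtain total variation distance $O(\eta)$, since $\eta$ can then be rescaled. Let $R=\eta^{-1/(q-1)}$ and let $\varphi$ be the standard normal density.

\emph{Step 1: matching moments.} For $|t|\le c_0\eta R$, define
\[
A_t(x)=\varphi(x-t)+\frac\eta{2R}\big(1+\pi_t(x/R)\big)\mathbf 1\{|x|\le R\}+g_t(x).
\]
Here $\pi_t$ is an odd polynomial of degree at most $q-1$, and $g_t$ is $(1-x^2)_+^2$ times an even polynomial of degree at most $q-2$. We choose them so that $A_t$ and $\varphi$ have the same moments of orders $0,\dots,q-1$. With $\xi\sim N(0,1)$, this means
\[
\frac{\eta R^j}2\int_{-1}^1x^j\pi_t\,dx=-\E(\xi+t)^j\ \ (j\text{ odd}),\qquad\int x^jg_t\,dx=\E\xi^j-\E(\xi+t)^j-\frac{\eta R^j}{j+1}\ \ (j\text{ even}).
\]
Both systems have fixed invertible Gram matrices. The first gives $|\pi_t|=O(c_0)\le1$ on $[-1,1]$ for small $c_0$. The second gives $\|g_0\|_{C^1}=O(\eta R^{q-2})=O(1/R)$ and $\|g_t-g_0\|_\infty=O(t^2)=O(\eta)$. So $A_t$ is a probability density for small $\eta$.

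\emph{Step 2: a nearby law with symmetric innovation.} Let $y_0=4\sqrt{\log(1/\eta)}$ and $\theta=c_0\eta R/y_0$. Define a law $Q$ of $(y,x)\in\R^2$ as follows. The variable $y$ has the $N(0,4)$ density $\varphi_2$. Given $y$, the variable $x$ has density $A_{\theta y}$ if $|y|\le y_0$, and $A_0$ otherwise. The density of $Q$ is within $O(\eta)$ in $L^1$ of
\[
\varphi_2(y)\varphi(x-\theta y)+\varphi_2(y)g_0(x).
\]
The first term is a Gaussian density whose principal axes are rotated by an angle $\omega\asymp\theta$. It is invariant under the four-element group $\mathcal H$ generated by the reflections in those axes. The second term is even in each coordinate. Every element of $\mathcal H$ is a change of coordinate signs followed by a rotation through at most $2\omega$. It therefore changes the second term by $O(\omega\|g_0\|_{C^1})=O(\eta)$ in $L^1$. Thus the $\mathcal H$-average $Q^\circ$ of $Q$ is within $O(\eta)$ of $Q$ in total variation.

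For a unit vector $u\perp e_1$, place $Q$ and $Q^\circ$ on the plane of $(e_1,u)$, with an independent standard Gaussian vector on its complement. Call the resulting laws $Q_u$ and $Q_u^\circ$. Then $Q_u^\circ$ has symmetric innovation. The moments of $Q_u$ up to order five equal those of $Q_0=N(0,\operatorname{diag}(4,1,\dots,1))$. Hence all directional fourth moments of $Q_u^\circ$ are at most $48$, and its eigenvalues are $4-3\sin^2\omega$, $1+3\sin^2\omega$, $1,\dots,1$. After the vector is divided by $3$, its law lies in $\cP(d,1,4,2/9)$. Its top axis is $v(u)=e_1\cos\omega+u\sin\omega$.

\emph{Step 3: counting queries.} Let $l_u=dQ_u/dQ_0-1$. Given $y$, the Hermite expansion of $l_u$ in the $u$-coordinate starts at degree $q$. Therefore
\[
|\E_{Q_0}l_ul_{u'}|\le\Lambda|\ip u{u'}|^q,
\]
where $\Lambda=\E_{Q_0}l_u^2<\infty$ does not depend on $d$. A random choice gives $\exp(c'd^{2\zeta/q})$ unit vectors in $e_1^\perp$ with pairwise inner products at most $d^{-1/2+\zeta/q}$ in absolute value.

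Let $t=d^{-q/4+\zeta}$, and suppose that a query $f$ has $\E_{Q_0}fl_u>t$ for $k$ of these vectors. For large $d$, the Cauchy--Schwarz inequality gives
\[
k^2t^2\le k\Lambda+k^2\Lambda d^{-q/2+\zeta}\le k\Lambda+k^2t^2/2 ,
\]
so $k\le2\Lambda/t^2$. The same holds for $-f$. Thus the answer $\E_{Q_0}f$ is valid for all but $4\Lambda/t^2$ of the vectors. Give this answer whenever it is valid, and draw $u$ uniformly from the family. With probability $1-o(1)$, the output coincides with one that is independent of $u$. The axes $v(u)$ are pairwise at $\rho$-distance at least $\sin\omega$. So the error is at least $\frac12\sin\omega\asymp\theta$ with probability $1-o(1)$, and the claim holds for some $u$.
\end{proof}

\subsection{Proof of Theorem \ref{t4}}
\begin{proof}
Let $\widehat\Pi$ be the top $K$ projector of an honest server. Given $\widehat\Pi$, the vector formed by the central server is $N(0,\widehat\Pi/2)$. As observed in \cite{LBZ}, the law of $\widehat\Sigma$ is invariant under conjugation by each $I-2v_jv_j^T$. So this vector has symmetric innovation with the same axes. Its directional fourth moments are at most $3/4$, and its eigenvalues are $\E|\widehat\Pi v_j|^2/2$. By Theorem \ref{t2}, it suffices to prove
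\begin{equation}\label{goal}
\E|\widehat\Pi v_k|^2\ge\tfrac34\quad(k\le K),\qquad\E|\widehat\Pi v_j|^2\le\frac{25K}{n\Delta^2}\le\tfrac14\quad(j>K).
\end{equation}

We have $\|\E|X|^2XX^T\|_2\le d$, so the bias of $\widehat\Sigma$ is at most $d/\tau_0=\Delta/32$. By (F4) and the condition on $n$, the event $\mathcal E=\{\|\widehat\Sigma-\Sigma\|_2\le\Delta/16\}$ has probability at least $1-n^{-2}$. On $\mathcal E$, (F3) gives $\|\widehat\Pi-\Pi\|_2\le1/8$. This proves the first part of \eqref{goal}.

Write the $i$-th summand of $\widehat\Sigma$ as $\tilde X\tilde X^T/n$. Let $\widehat\Sigma_i$ omit it, and let $\widehat\Pi_i$ be the corresponding projector. Since $\tau_0/n\le\Delta/32$, the event $\mathcal E_i=\{\|\widehat\Sigma_i-\Sigma\|_2\le\Delta/8\}$ contains $\mathcal E$. It is independent of $X_i$. On $\mathcal E_i$, both $\widehat\Sigma$ and $\widehat\Sigma_i$ have exactly $K$ eigenvalues above $\mu=(\lambda_K+\lambda_{K+1})/2$. The resolvent $R_t=((\mu+\mathrm it)I-\widehat\Sigma_i)^{-1}$ satisfies
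\[
\|R_t\|_2^2\le\big((3\Delta/8)^2+t^2\big)^{-1},\qquad|\tilde X^TR_t\tilde X|\le n/2 .
\]
The resolvent formula for spectral projectors and the Sherman--Morrison identity give
\[
\widehat\Pi_i-\widehat\Pi=\frac1{2\pi}\int_{-\infty}^\infty\frac{R_t\tilde X\tilde X^TR_t}{n-\tilde X^TR_t\tilde X}\,dt .
\]
By the fourth moment bound, the $L^2$ norm of $v_k^T(\widehat\Pi-\widehat\Pi_i)v_j$ given $\widehat\Sigma_i$ is, on $\mathcal E_i$, at most
\[
\frac1{\pi n}\int_{-\infty}^\infty\|R_t\|_2^2\,dt\le\frac8{3n\Delta}.
\]
For $k\le K<j$, the variable $v_k^T\widehat\Pi v_j$ has mean zero by symmetry. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} therefore yields
\[
\E(v_k^T\widehat\Pi v_j)^2\le\sum_{i=1}^n\E\big(v_k^T(\widehat\Pi-\widehat\Pi_i)v_j\big)^2\le\frac8{n\Delta^2}+\frac4n\le\frac{12}{n\Delta^2}.
\]
On $\mathcal E$ we have $|\widehat\Pi v_j|^2\le2|\Pi\widehat\Pi v_j|^2$. Summing over $k\le K$ and adding $\operatorname{P}(\mathcal E^c)$ proves the second part of \eqref{goal}.
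\end{proof}

\end{document}
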